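# The Exact Approximation Ratio of the GSEMO for Monotone and Symmetric Submodular Functions under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary algorithm GSEMO keeps the best trade-offs between value and cardinality that it has seen. Its known guarantees under $k$ general matroid constraints use only one member of this population. We show that in the worst case the other members do not improve them. For every fixed $k\ge2$, the supremum of the ratios reached in expected polynomial time is exactly $1/k$ for monotone and $1/(k+1)$ for symmetric submodular functions. For symmetric functions and one matroid it is $1/3$. On suitable instances with partition matroids, exceeding these values by a constant takes $2^{n^{\Omega(1)}}$ iterations, with probability $1-o(1)$ from a random start.

Such instances must involve many scales. Let the spread be the largest value of a feasible element divided by the average value per element of a smallest optimal solution. As $k\to\infty$, the ratio of the GSEMO on instances of spread at most $\Delta\ge2$ is $(2+o(1))/k$ if $\ln\Delta=o(k)$, and $(1+o(1))/k$ if $\ln\Delta=\omega(k)$. This holds for both function classes.

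**Keywords:** Submodular functions, matroid constraints, multiobjective optimization, approximation, lower bounds, runtime, theory.

## 1 Introduction

Evolutionary algorithms can profit from treating the size of a solution as a second objective. Friedrich and Neumann (2015) demonstrated this for monotone submodular functions under a cardinality constraint. There the (1+1) EA has local optima of ratio about $1/2$, whereas the global simple evolutionary multiobjective optimizer (GSEMO) reaches $1-1/e$.

Under $k$ matroid constraints, their analysis follows only the best individual and applies the local search results of Lee et al. (2009, 2010). For symmetric functions it gives ratios arbitrarily close to $1/3$ for $k=1$ and to $1/(k+1)$ for $k\ge2$. For monotone functions and $k\ge2$ it gives ratios arbitrarily close to $1/k$. We ask how much more an analysis of the whole population can give.

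The problems themselves leave room for improvement. Feldman (2017) obtains a $0.432$-approximation for symmetric functions under one matroid. For monotone functions under $k$ matroids, Feldman and Ward (2026) improved on $1/k$ by a constant factor, and Singer and Thiery (2026) reached $(2-o(1))/k$. For linear functions, Hajiaghayi and Mittal (2026) reach $(4-o(1))/k$. All these algorithms are designed for the problem at hand.

For the GSEMO, Do and Neumann (2020) give further guarantees under a partition matroid, and Qian et al. (2022) prove an exponential lower bound for a nonsubmodular diversity objective. The classical tight examples for local search (Hurkens and Schrijver, 1989; Arkin and Hassin, 1998) do not answer our question. A trap for the GSEMO must be stable at all cardinalities simultaneously, and the algorithm must be led into it.

We prove the following statements.

- The three ratios above are optimal for the GSEMO. Beating any of them by a constant can take $2^{n^{\Omega(1)}}$ iterations with probability $1-o(1)$. This holds already for partition matroids with weighted coverage functions or weighted hypergraph cut functions (Theorems 1 and 2).

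- For monotone or symmetric functions of spread at most $\Delta$, the GSEMO obtains in expected time $\mathcal O(n^{k+4}\log n)$ the ratio
$$\frac{2}{k+1}\Big(1+\sqrt{12\ln((k+1)\Delta)/k}\Big)^{-2}$$
(Theorem 4). For $\ln\Delta=o(k)$, the unmodified GSEMO thus asymptotically doubles its known guarantee and matches the ratio of Singer and Thiery (2026). The constant 2 is optimal for the GSEMO even at spread 2 (Theorem 3).

- The change from $2/k$ to $1/k$ takes place at $\ln\Delta=\Theta(k)$ (Corollary 2).

Section 2 introduces the setting and three tools. Section 3 constructs the trap and determines the worst-case ratios. Section 4 treats bounded spread, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Submodular Functions and Matroids

Let $X$ be a set of $n$ elements. All functions $f:2^X\to\mathbb R_{\ge0}$ in this paper are submodular and satisfy $f(\emptyset)=0$. Such a function is *monotone* if $f(S)\le f(S')$ for $S\subseteq S'$, and *symmetric* if $f(S)=f(X\setminus S)$ for all $S$. A hypergraph on $X$ with non-negative edge weights gives one example of each kind.

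- *Coverage.* The total weight of the edges meeting $S$ is monotone submodular.
- *Cut.* The total weight of the edges meeting both $S$ and $X\setminus S$ is symmetric submodular.

A set is *feasible* if it is independent in each of $k$ given matroids. The largest value of a feasible set is $\mathrm{OPT}$, which we assume to be positive. A *loop* is an element contained in no feasible set. A *partition matroid* divides $X$ into blocks and limits the number of elements chosen from each block. As in Friedrich and Neumann (2015), capacity zero is allowed.

Let $r$ be the smallest size of an optimal solution and $f_{\max}$ the largest value of a feasible singleton. The *spread* of the instance is
$$\frac{f_{\max}}{\mathrm{OPT}/r}\in[1,r].$$

We call $(k,g,\kappa)$ *admissible* if there is a $\beta>0$ such that for every $M$ there is a bipartite graph with the following properties. It has $gM$ left and $M$ right vertices, its edge set is a union of $k$ matchings, and every set of $s\le\beta M$ left vertices has at least $\kappa s$ neighbors. We call it a *blocking graph*. A perfect matching shows that $(k,1,1)$ is admissible for all $k\ge1$. Further triples come from the standard random construction of expanders (see Hoory et al., 2006).

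**LEMMA 1:** *For integers $2\le d\le k$ and real $0<\kappa<d-1$, the triple $(k,\lfloor k/d\rfloor,\kappa)$ is admissible.*

**PROOF:** Take $g=\lfloor k/d\rfloor$ groups of $M$ left vertices. Join each group to the right side by $d$ uniformly random perfect matchings, all independent. For $\kappa s\le M$, the probability that some $s$ left vertices have all their neighbors in a set of size $\lfloor\kappa s\rfloor$ is at most
$$\Big(\frac{egM}{s}\Big)^s\Big(\frac{eM}{\kappa s}\Big)^{\kappa s}\Big(\frac{\kappa s}{M}\Big)^{ds}=\Big(C\,(s/M)^{d-1-\kappa}\Big)^s,$$
where $C$ depends only on $g,d,\kappa$. Choose $\beta\le1/\kappa$ with $C\beta^{d-1-\kappa}\le1/3$. The sum over $1\le s\le\beta M$ is then below 1. □

The next exchange property is a special case of Lemma 2.2 of Feldman and Ward (2026). We include a short proof.

**LEMMA 2:** *For feasible sets $S$ and $O$, there are sets $N_o\subseteq S$, $o\in O\setminus S$, with the following properties. Each $a\in S$ lies in at most $k$ of them. If $N_o=\emptyset$, then $S+o$ is feasible. For each $a\in S$, the set $(S-a)\cup\{o:N_o=\{a\}\}$ is feasible.*

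**PROOF:** In the $i$th matroid, extend $S$ to a basis $Q_i$ of $S\cup O$, and extend $O$ to another such basis. The bijective exchange theorem of Brualdi (1969) gives an injection $\varphi_i:O\setminus Q_i\to S$ for which every $Q_i-\varphi_i(o)+o$ is independent. Put $N_o=\{\varphi_i(o):o\notin Q_i\}$. Injectivity gives the first property. For each $i$, every set claimed to be feasible is contained in $Q_i$ or in some $Q_i-\varphi_i(o)+o$. □

### 2.2 Algorithm

We identify sets with bit strings. Put $z(S)=f(S)$ if $S$ is feasible and $z(S)=-1$ otherwise. A set $S$ *dominates* $S'$ if $z(S)\ge z(S')$ and $|S|\le|S'|$. It does so *strictly* if one of these inequalities is strict.

> **Algorithm 1** GSEMO
>
> Start with a population $P$ consisting of one uniformly random set, and repeat:
> 1. Select a parent from $P$ uniformly at random.
> 2. Flip its bits independently with probability $1/n$, obtaining $S'$.
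> 3. Unless a member of $P$ strictly dominates $S'$, remove all members dominated by $S'$ and add $S'$.

This is the version studied by Friedrich and Neumann (2015). Time is the number of iterations.

The population has at most one member of each size. The empty set appears in expected time $\mathcal O(n^2\log n)$ (Friedrich and Neumann, 2015, proofs of Theorems 2 and 4). From then on it stays, and all members are feasible. The value
$$F_P(j)=\max\{f(S):S\in P,\ |S|\le j\}$$
never decreases, and a feasible offspring $S$ with $f(S)<F_P(|S|)$ is rejected.

**LEMMA 3:** *Suppose that at most $\zeta n$ elements are not loops, where $\zeta=o(1/\log n)$. With probability $1-o(1)$, the first feasible set generated is $\emptyset$. At that time $P=\{\emptyset\}$.*

**PROOF:** Until it generates a feasible set, the GSEMO is the (1+1) EA minimizing $|S|$. Let the latter run until it reaches $\emptyset$, ignoring feasibility. This takes expected time $\mathcal O(n\log n)$ (Droste et al., 2002). A mutation flips at least $s$ bits with probability at most $1/s!$. Hence, with probability $1-o(1)$, no mutation flips more than $\log n$ bits and the initial set has more than $\log n$ elements.

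Call an offspring *reducing* if it lacks an element of its parent. Supersets of infeasible sets are infeasible, so the first feasible set is the initial set or a reducing offspring. A reducing offspring is smaller than its parent with probability at least $1/e$. Thus the parents of any one size produce at most $e$ reducing offspring in expectation.

The process is invariant under permutations of $X$. Given the initial size and the numbers of insertions and deletions in all steps, a generated set of size $s$ therefore avoids the loops with probability at most $\zeta^s$. We treat parents of size at most $2\log n$ and larger parents separately. The probability that the first feasible set is nonempty is then at most
$$o(1)+2e\zeta\log n+(en+1)\zeta^{\log n}=o(1).\qquad\square$$

## 3 Monotone and Symmetric Submodular Functions under Matroid Constraints

Our instance has many layers of equal total value, with ever more and ever lighter elements. Each layer contains valuable *targets* and inferior *blockers*. As the cardinality grows, the members of the trapped population fill one layer after another with blockers.

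In a completed layer, inserting targets would displace too many blockers. In a much later layer, targets are too light to justify the extra cardinality. The layers near the one being filled are protected by *guards*, which remove most of the marginal value of their targets. A guard protects only two layers, and members of different sizes prefer different guards. The guards therefore protect the whole population while contributing little to any one solution.

### 3.1 The Instance

Fix an admissible triple $(k,g,\kappa)$ with $\kappa\ge1$, its constant $\beta$, and $0<\eta\le1/8$. Let $\sigma=1$ in the monotone case and $\sigma=2$ in the symmetric case. Define the constants
$$\rho=g\kappa+\sigma,\qquad L=\lceil2\rho/\eta\rceil,\qquad b=\lceil(\kappa+2)/\eta\rceil,\qquad\gamma=\frac{\eta}{4L^2},$$
$$q=\frac{1-2\eta}{g},\qquad p=(1-3\eta)\kappa+(\sigma-1)q,\qquad\theta=\min\Big\{\beta,\frac{\gamma}{8\rho}\Big\}.$$
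They satisfy
$$p+q\le\min\{\rho,\kappa+2\},\qquad gp\le\rho-1,\qquad g(p+q)\ge(1-3\eta)\rho.\tag{1}$$

For $\ell\in\{0,\dots,L\}$ and $t\in[0,L]$, let
$$G_\ell(t)=2\rho+t+\gamma\big((L-t)^2-(\ell-t)^2\big),\qquad G(t)=\max_\ell G_\ell(t).$$
Each $G_\ell$ is affine with slope $1-2\gamma(L-\ell)\ge1-\eta$. The maximum is attained exactly by the $\ell$ with $|\ell-t|\le1/2$.

**Elements.** Let $m$ be a large even integer, and put $c_\ell=m^{5\ell+7}$ and $n=m^{5L+9}$. Asymptotic notation in this section refers to $m\to\infty$.

- Layer $i\in\{1,\dots,L\}$ has $M_i=mb^{i-1}$ *slots* of weight $w_i=1/M_i$. Each slot consists of one *blocker* and $c_L$ *substitutes*. The blockers of the layer form $A_i$, and its substitutes form $B_i$.
- Layer $i$ also has a set $O_i$ of $gM_i$ *targets*, joined to its slots by a blocking graph.
- There are $m$ *posts*. Each consists of $c_\ell$ *guards of type* $\ell$, for every $\ell\in\{0,\dots,L\}$.
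- All remaining elements are loops. We fix one of them and call it $x_0$.

We write $A,B,O$ for the unions over all layers and $R=\sum_iM_i=\mathcal O(m)$ for the number of slots. Only $\mathcal O(n/m)$ elements are not loops. The substitutes are easy to find, and they will hold the slots until the blockers arrive.

**Constraints.** In the $j$th partition matroid, each slot forms a block together with the target assigned to it by the $j$th matching, if there is one. Each remaining target and each post forms its own block. These blocks have capacity 1, and the loops form a block of capacity 0.

Thus a set is feasible exactly if it contains no loop, uses at most one element from each slot and each post, and leaves empty all slots adjacent to its targets.

**Objective.** We use a hypergraph with four kinds of edges.

1. For $a\in A_i$ and $o\in O_i$, the edge $\{a,o\}$ has weight $qw_i^2$.
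2. For $o\in O_i$ and each post, an edge of weight $pw_i/m$ consists of $o$, $x_0$, and the guards of types $i-1$ and $i$ at that post.
3. For each slot in layer $i$, each post, and each type $\ell$, an edge of weight $2\gamma(L-\ell)w_i/m$ consists of the slot, $x_0$, and the guards of type $\ell$ at that post.
4. Edges $\{x,x_0\}$ raise the weighted degree of every $x\in A_i\cup B_i$ to $w_i$, and that of every guard of type $\ell$ to $G_\ell(0)/m$.

Edges of the fourth kind have positive weight. Indeed, the first three kinds give a slot element degree at most $(1-2\eta+\eta/2)w_i$. They give a guard degree at most $(2gp+1)/m<2\rho/m\le G_\ell(0)/m$. A target in layer $i$ has degree $(p+q)w_i$.

Let $f_0$ be the coverage function of this hypergraph if $\sigma=1$, and its cut function if $\sigma=2$. For a feasible set $S$, let $t$ be the total weight of its occupied slots, and put
$$a_i=w_i|S\cap A_i|,\qquad y_i=w_i|S\cap O_i|,\qquad y_0=y_{L+1}=0.$$
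The set $S$ avoids $x_0$ and meets every edge at most twice. So $f_0(S)$ is the sum of the degrees in $S$ minus the weights of the edges met twice, where edges of the first kind are subtracted $\sigma$ times. Writing $\ell(x)$ for the type of a guard $x$, we get
$$f_0(S)=t+\sum_{i=1}^Ly_i\big(p+q(1-\sigma a_i)\big)+\frac1m\sum_{\text{guards }x\in S}\Big(G_{\ell(x)}(t)-t-p\big(y_{\ell(x)}+y_{\ell(x)+1}\big)\Big).\tag{2}$$

We break ties with the *penalty*
$$\pi(S)=(m+1)|S\cap B|+\sum_{\text{guards }x\in S}(L-\ell(x)).$$
For a small $\tau>0$, lower the weight of each edge $\{x,x_0\}$ of the fourth kind by $\tau\pi(\{x\})$. The resulting coverage or cut function is our objective $f$. On feasible sets it equals $f_0-\tau\pi$. We choose $\tau$ so small that all weights remain non-negative and that $f_0(S)<f_0(S')$ implies $f(S)<f(S')$ for all feasible $S,S'$.

The set $O$ is feasible, so (1) gives
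$$\mathrm{OPT}\ge f(O)=Lg(p+q)\ge(1-3\eta)L\rho.\tag{3}$$
Feasible sets have at most $m+(g+1)R\le5gmb^{L-1}$ elements, and $f_{\max}\le3\rho/m$. Since $L\ge16g$, the spread is at most $30gb^{L-1}/L\le b^L$.

### 3.2 The Trapped Population

Order the slots by layer, and let $T(j)$ be the total weight of the first $j$ slots. Put $T(j)=0$ for $j\le0$ and $T(j)=L$ for $j\ge R$. Define
$$F(j)=\begin{cases}(j/m)\,G(0)&\text{if }0\le j\le m,\\ G(T(j-m))&\text{if }j\ge m.\end{cases}$$
This function increases strictly up to $j=m+R$, and from there on it equals $2\rho+L$.

We call a feasible set $S$ without targets *regular* if it has $\min\{|S|,m\}$ guards, its occupied slots have weight $t=T(|S|-m)$, and all its guard types are within $1/2$ of $t$.

We use the following *guard exchange* several times. Suppose that a feasible set has an empty post and an element that is not a guard. Deleting that element loses at most its degree, which is at most $\rho/m$. By (1) and (2), inserting a guard of type $L$ at the empty post then gains at least $(2\rho-gp)/m>\rho/m$. The exchange therefore preserves size and feasibility and strictly increases $f_0$.

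**LEMMA 4:** *Every feasible set $S$ without targets satisfies $f_0(S)\le F(|S|)$, with equality exactly if $S$ is regular.*

**PROOF:** By the guard exchange, a best such set of a given size either consists only of guards or fills all posts. In both cases (2) reduces to $\frac1m\sum_xG_{\ell(x)}(t)$. Each $G_\ell$ is strictly increasing and $t\le T(|S|-m)$, which gives the claim. □

The main step is to show that a few targets do not help at any cardinality.

**LEMMA 5:** *Let $S$ be feasible with $1\le|S\cap O|\le\theta m$, and put $t^*=T(|S|-m)$. Suppose that each layer $i$ containing a target of $S$ satisfies*
$$i\ge t^*-\tfrac14\qquad\text{or}\qquad|S\cap B_i|\le\theta m.$$
*Then $f_0(S)<F(|S|)$.*

**PROOF:** Apply guard exchanges as long as possible. If they remove all targets, Lemma 4 finishes the proof. Otherwise the hypotheses still hold, so we may assume that $S$ fills all posts.

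Let $s_i=|S\cap O_i|$. By (2), $f_0(S)$ is the average of $G_\ell(t)+C_\ell$ over the types $\ell$ of its $m$ guards, where
$$C_\ell=\sum_is_iv_{i\ell},\qquad v_{i\ell}=w_i\Big(p\cdot\mathbf 1[i\notin\{\ell,\ell+1\}]+q(1-\sigma a_i)\Big).$$
It suffices to show $C_\ell<G(t^*)-G_\ell(t)$ for every $\ell$.

Put $D=t^*-t\ge0$. We have $C_\ell\le\rho\theta\le\gamma/8$ and
$$G(t^*)-G_\ell(t)\ge\gamma\max\{0,(\ell-t^*)^2-\tfrac14\}+(1-\eta)D.$$
This settles the cases $|\ell-t^*|\ge3/4$ and $D\ge\gamma$. Assume from now on that $|\ell-t^*|<3/4$ and $D<\gamma$. We show that $C_\ell<(1-\eta)D$.

Let $j_i$ be the number of occupied slots in layer $i$. Put $j^*=|S|-m=\sum_i(j_i+s_i)\ge1$ and $\lambda=T(j^*)-T(j^*-1)$. Then $\lambda=w_{\lceil t^*\rceil}$ if $j^*\le R$, and $\lambda=0$ otherwise. In both cases
$$t^*=\lambda j^*+\sum_iM_i(w_i-\lambda)^+,$$
where $x^+=\max\{x,0\}$. Subtract $t=\sum_ij_iw_i$. Since $s_i\le\beta M_i$, the blocking graph gives $M_i-j_i\ge\kappa s_i$, and hence
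$$D\ \ge\ \sum_i\Big(\lambda s_i+(M_i-j_i)(w_i-\lambda)^+\Big)\ \ge\ \sum_is_i\Big(\lambda+\kappa(w_i-\lambda)^+\Big).\tag{4}$$
It remains to check, for every $i$ with $s_i>0$, that
$$v_{i\ell}<(1-\eta)\big(\lambda+\kappa(w_i-\lambda)^+\big).\tag{5}$$

*Case $i\ge\ell+2$.* Here $t^*<\ell+1<L$, so $\lambda\ge w_{\ell+1}\ge bw_i$. Thus $v_{i\ell}\le(\kappa+2)\lambda/b\le\eta\lambda<(1-\eta)\lambda$.

*Case $i\in\{\ell,\ell+1\}$.* Here $v_{i\ell}\le qw_i<(1-\eta)w_i$. As $\kappa\ge1$, we also have $w_i\le\lambda+\kappa(w_i-\lambda)^+$.

*Case $i\le\ell-1$.* Here $i<t^*-1/4$, so $|S\cap B_i|\le\theta m$ by hypothesis. Moreover, $\lambda\le w_i/b\le\eta w_i$. The first inequality in (4) gives $1-j_iw_i\le D/(1-\eta)\le2\gamma$. Therefore $1-a_i\le2\gamma+\theta\le3\gamma$. Using $\sigma q\le2$ and $6\gamma\le\eta\kappa$, we obtain
$$v_{i\ell}=w_i\big((1-3\eta)\kappa+\sigma q(1-a_i)\big)\le(1-2\eta)\kappa w_i<(1-\eta)^2\kappa w_i\le(1-\eta)\kappa(w_i-\lambda).$$

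This proves (5) in all cases. □

### 3.3 Lower Bound for the GSEMO

We now show that the algorithm enters the trap with high probability.

**THEOREM 1:** *Let $(k,g,\kappa)$ be admissible with $\kappa\ge1$, let $0<\eta\le1/8$, and let $\sigma\in\{1,2\}$. On the instance of Section 3.1, with probability $1-o(1)$, every feasible set generated by the GSEMO in its first $2^{n^{1/(5L+9)}}$ iterations has value at most*
$$\frac{1+\eta}{1-3\eta}\cdot\frac{\mathrm{OPT}}{g\kappa+\sigma}.$$

**PROOF:** By Lemma 3, we may start with $P=\{\emptyset\}$ and consider the next $2^m$ iterations. We specify failure events of total probability $o(1)$ and follow the run up to the first failure. One failure is that some mutation flips more than $\theta m$ bits. Its probability is at most $2^m/\lceil\theta m\rceil!=o(1)$.

We show that, without a failure, every feasible offspring $S$ satisfies $f_0(S)\le F(|S|)$ and no target is accepted. In particular, $|P|\le m+R+1=\mathcal O(m)$ throughout.

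*Phase 1: building regular sets from substitutes.* This phase has stages $\ell=L,L-1,\dots,0$. Stage $\ell$ lasts $m^3n/c_\ell$ iterations, so it ends by time $2m^3n/c_\ell$.

Let $X_\ell$ consist of $B$ and the guards of types at least $\ell$. Apart from loops, only $\mathcal O(c_\ell/m^4)$ elements lie outside $X_\ell$. It is a failure if a mutation inserts one of them by the end of stage $\ell$. This has probability $\mathcal O(1/m)$. Otherwise, all feasible sets generated up to that time are subsets of $X_\ell$.

Call a feasible subset of $X_\ell$ *$\ell$-optimal* if it maximizes $f$ among such sets of its size. The argument of Lemma 4 identifies the $\ell$-optimal sets of size $j$. They have slot weight $t=T(j-m)$ and $\min\{j,m\}$ guards, all of type
$$\max\{\ell,\lfloor t+\tfrac12\rfloor\}.$$
Here the penalty resolves ties in favor of the larger type. The value of these sets increases strictly with $j\le m+R$. Once an $\ell$-optimal set of size $j$ has been generated, the population therefore contains one until the stage ends.

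We claim that stage $\ell$ produces $\ell$-optimal sets of all sizes. For sizes with $t\ge\ell+1/2$, they are already present from the preceding stage. There are no such sizes if $\ell=L$. The remaining sizes form an initial segment on which all guards have type $\ell$.

Within this segment, an $\ell$-optimal set extends to one of the next size by any of at least $c_\ell$ single insertions. We insert a guard of type $\ell$ at an empty post or, if there is no empty post, a substitute in a heaviest empty slot. Such a step has probability $\Omega(c_\ell/(mn))$ per iteration. Starting from $\emptyset$, the $\mathcal O(m)$ steps take expected time $\mathcal O(m^2n/c_\ell)$. By Markov's inequality, they fail to finish within the stage with probability $\mathcal O(1/m)$.

There are only $L+1$ stages. After the last one, $P$ consists of one regular set of each size $0,\dots,m+R$.

*Phase 2: replacing substitutes by blockers.* This phase lasts $n^2/m^3$ iterations. Call a bit flip *rare* if it deletes an element or inserts an element of $A\cup O$. Each parent admits only $\mathcal O(m)$ rare flips. It is a failure if some mutation in this phase makes at least two of them. This has probability $(n^2/m^3)\cdot\mathcal O(m^2/n^2)=\mathcal O(1/m)$.

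We first show that the population remains regular. Suppose that a feasible offspring $S$ of a regular parent $S_0$ contains a target $o\in O_i$. Inserting $o$ is then the only rare flip, so $S\supseteq S_0$ and $S\cap O=\{o\}$. The target has an adjacent slot, which must be empty in $S_0$. Since $S_0$ is regular, $T(|S_0|-m)<i$. Hence
$$T(|S|-m)\le T(|S_0|-m)+\theta<i+\tfrac14.$$
Lemma 5 gives $f_0(S)<F(|S|)$, so $S$ is rejected.

By Lemma 4, irregular offspring without targets are also rejected. A regular offspring can replace only the member of its own size, and does so exactly if its penalty is not larger.

Call a regular set *perfect* if it has minimum penalty for its size. This means that it has no substitutes and all its guards have type $\lfloor t+1/2\rfloor$. Among regular sets of one size, the guard term of the penalty varies by at most $m$. Thus a regular set without substitutes beats every regular set of the same size with substitutes.

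Let $j$ be the smallest size whose member is not perfect. Then $j>m$, and there are two cases.

- *The member of size $j$ contains a substitute.* Insert the blocker of a heaviest empty slot into the perfect member of size $j-1$. The guards of that member have a common type $\ell$ with $\ell-1/2\le T(j-m-1)<\ell+1/2$. Since all $M_i$ are even, $T$ attains every half-integer in $[0,L]$, so $T(j-m)\le\ell+1/2$. The offspring is regular and has no substitutes. It is therefore accepted.

- *The member of size $j$ contains no substitute.* Then $T(j-m)=\ell+1/2$ for some $\ell$, and the member has a guard of type $\ell$. Exchanging it for any guard of type $\ell+1$ at the same post preserves regularity and lowers the penalty.

Each of these steps uses one rare flip and has probability $\Omega(c_0/(mn^2))$. At most $m+1$ steps make the member of size $j$ perfect. The whole population thus becomes perfect in expected time $\mathcal O(m^3n^2/c_0)=\mathcal O(n^2/m^4)$. This fails to happen within the phase with probability $\mathcal O(1/m)$.

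*Phase 3: staying in the trap.* The first two phases have length polynomial in $m$, and this phase covers the remaining iterations. An offspring of a perfect parent contains at most $\theta m$ elements of $B\cup O$. If it is feasible and contains a target, Lemma 5 shows that it is rejected. Otherwise it is accepted only if it is perfect. Hence the population remains perfect.

All feasible sets generated therefore have value at most $2\rho+L\le(1+\eta)L$. Comparing with (3) completes the proof. □

Choosing the blocking graph appropriately gives the exact ratios.

**THEOREM 2:** *Fix $k$, and let*
$$\alpha^*=\begin{cases}1/k&\text{for monotone functions and }k\ge2,\\ 1/(k+1)&\text{for symmetric functions and }k\ge2,\\ 1/3&\text{for symmetric functions and }k=1.\end{cases}$$
*For every constant $\varepsilon>0$, the GSEMO obtains an $(\alpha^*-\varepsilon)$-approximation under $k$ matroid constraints in expected polynomial time.*

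*Conversely, there is a $\delta=\delta(k,\varepsilon)>0$ and, for infinitely many $n$, an instance on which, with probability $1-o(1)$, it finds no $(\alpha^*+\varepsilon)$-approximation within $2^{n^\delta}$ iterations. These instances have $k$ partition matroids and a weighted coverage or hypergraph cut function, respectively.*

**PROOF:** For symmetric functions, the positive statement is given by Theorems 4 and 5 of Friedrich and Neumann (2015). For monotone functions, their Theorem 3 gives it for the (1+1) EA. That proof starts from a feasible set of value at least $\mathrm{OPT}/n$ and waits for improving exchanges of constant size. The GSEMO obtains such a set from $\emptyset$ by one insertion. It selects its best member with probability at least $1/(n+1)$ and accepts every improvement of it, so the same proof applies.

For the converse, apply Theorem 1 with $g=1$. If $k\le2$, take $\kappa=1$. If $k\ge3$, take $\kappa=k-1-\eta$, which is admissible by Lemma 1 with $d=k$. In every case, the ratio in Theorem 1 tends to $\alpha^*$ as $\eta\to0$. □

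## 4 Submodular Functions with Bounded Spread

The instances above have spread at least exponential in $k$. We now show that this is unavoidable, and determine what happens below that scale.

### 4.1 Lower Bound for the GSEMO

A single layer without guards gives a barrier at about $2/k$. The example is a weighted expander version of the $k/2$ locality gap of Hurkens and Schrijver (1989).

**THEOREM 3:** *Fix $k\ge2$ and $0<\eta\le1/4$. For infinitely many $n$, there is an instance with $k$ partition matroids and spread at most 2 on which, with probability $1-o(1)$, the GSEMO does not exceed the ratio $1/((1-2\eta)\lfloor k/2\rfloor)$ within $2^{n^{1/7}}$ iterations. The objective can be chosen monotone or symmetric.*

**PROOF:** Let $g=\lfloor k/2\rfloor$. By Lemma 1, $(k,g,1-\eta)$ is admissible with some constant $\beta$. Join $gm$ targets to $m$ slots by a blocking graph. Give each slot $m^5$ elements, add loops until $n=m^7$, and define the matroids as in Section 3.1.

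Join each slot element to a fixed loop by an edge of weight 1, and each target to that loop by an edge of weight $1-2\eta$. On feasible sets, the coverage and cut functions agree and are linear. We have $\mathrm{OPT}\ge(1-2\eta)gm$, and the spread is at most $1/(1-2\eta)\le2$.

By Lemma 3, we may start from $P=\{\emptyset\}$. With probability $1-\mathcal O(1/m)$, no mutation inserts a target in the next $m^5$ iterations. During this time, a largest member with an empty slot is extended with probability $\Omega(m^{-3})$ per iteration. The same bound applies to producing any missing size from the size below it. By Markov's inequality, with probability $1-\mathcal O(1/m)$ the population then holds a target-free set of size and value $j$ for every $0\le j\le m$.

A feasible set with $j$ slot elements and $1\le s\le\beta m$ targets has $j\le m-(1-\eta)s$. Its value is
$$j+(1-2\eta)s<\min\{j+s,m\},$$
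so it is rejected. With probability $1-o(1)$, none of $2^m$ mutations flips more than $\beta m$ bits. The best value therefore remains $m$. □

### 4.2 Upper Bound for the GSEMO

For each price $\lambda$ per element, the population eventually contains an approximate local optimum of $f(S)-\lambda|S|$. The sizes of these members integrate to the best value in the population. We combine this observation with two ideas from problem-specific algorithms. These are the comparison of two sets of marginal weights on the optimum (Feldman and Ward, 2026) and the integration of cardinality bounds over a threshold (Singer and Thiery, 2026).

**THEOREM 4:** *Consider a monotone or symmetric submodular function under $k$ matroid constraints, with spread at most $\Delta$. For every integer $1\le h\le k$, the GSEMO obtains in expected time $\mathcal O(n^{h+4}\log n)$ the approximation ratio*
$$\frac{2}{k+1}\left(1+\sqrt{\frac{12\ln((k+1)\Delta)}{h}}\right)^{-2}.$$

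**PROOF:** Let $V=F_P(n)$ be the best value in $P$. After expected time $\mathcal O(n^2\log n)$, the population contains $\emptyset$ and a feasible singleton of value $f_{\max}\ge\mathrm{OPT}/n$. Call $P$ *stable* if
$$f(S')\le F_P(|S'|)+V/n$$
for every feasible $S'$ obtained from a member by at most one deletion and at most $h$ insertions.

The potential $\Psi=\sum_{j=1}^nF_P(j)$ satisfies $\mathrm{OPT}\le\Psi\le nV\le n\,\mathrm{OPT}$. If $P$ is not stable, a violating set is generated with probability at least $1/(e(n+1)n^{h+1})$. This increases $\Psi$ by at least $V/n\ge\Psi/n^2$, which can happen only $\mathcal O(n^2\log n)$ times. A stable population is therefore reached within the claimed expected time. We show that it has the claimed quality.

Let $O=\{o_1,\dots,o_r\}$ be a smallest optimal solution, and put
$$u(o_i)=f(\{o_1,\dots,o_i\})-f(\{o_1,\dots,o_{i-1}\}).$$
These weights sum to $\mathrm{OPT}$. Optimality and submodularity give $0\le f(O)-f(O-o)\le u(o)\le f_{\max}$.

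For $\lambda>0$, let $S_\lambda$ maximize $f(S)-\lambda|S|$ over $P$. This maximum is piecewise linear in $\lambda$, has slope $-|S_\lambda|$, and falls from $V$ to 0. Hence
$$\int_0^\infty|S_\lambda|\,d\lambda=V.\tag{6}$$

Fix $\lambda$ and write $S=S_\lambda$. By stability, every feasible $S'$ obtained from $S$ by at most one deletion and at most $h$ insertions satisfies
$$f(S')-\lambda|S'|\le f(S)-\lambda|S|+V/n.\tag{7}$$

We first show that $f(S\cup O)\ge\mathrm{OPT}-2V$. This is clear for monotone $f$. For symmetric $f$, (7) gives $f(S-a)\le f(S)+V/n$ for all $a\in S$. By submodularity, $f(S\setminus O)\le f(S)+V\le2V$. Applying submodularity to $S\cup O$ and $X\setminus(S\setminus O)$, and then symmetry, gives $f(S\cup O)+f(S\setminus O)\ge f(O)$, as required.

Now put
$$v(o_i)=f(S\cup\{o_1,\dots,o_i\})-f(S\cup\{o_1,\dots,o_{i-1}\}).$$
Then $v(o)\le u(o)$ for all $o\in O$, and $v(o)=0$ for $o\in S\cap O$. Moreover,
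$$\sum_{o\in O}(u(o)-v(o))=\mathrm{OPT}-f(S\cup O)+f(S)\le3V.\tag{8}$$

Take the sets $N_o$ from Lemma 2 and let $Z=\{o\in O\setminus S:|N_o|\ge2\}$. Then $|Z|\le k|S|/2$. We claim that every $Y\subseteq O\setminus Z$ satisfies
$$\sum_{o\in Y}(u(o)-\lambda)\le6kV/h.\tag{9}$$

If $o\in Y\setminus S$ has $N_o=\emptyset$, then (7) and submodularity give $v(o)-\lambda\le V/n$. For each $a\in S$, split $\{o\in Y\setminus S:N_o=\{a\}\}$ into at most $\lceil k/h\rceil$ nonempty groups of size at most $h$. For each group $Y'$, the set $(S-a)\cup Y'$ is feasible. Submodularity and (7) yield
$$\sum_{o\in Y'}(v(o)-\lambda)\le f((S-a)\cup Y')-f(S-a)-\lambda|Y'|\le\big(f(S)-f(S-a)\big)^++V/n.$$
Submodularity and non-negativity give $\sum_{a\in S}(f(S)-f(S-a))^+\le f(S)\le V$. There are at most $n$ error terms $V/n$, and elements of $Y\cap S$ have $v(o)-\lambda<0$. Therefore
$$\sum_{o\in Y}(v(o)-\lambda)\le(\lceil k/h\rceil+1)V.$$
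Together with (8) and $\lceil k/h\rceil+4\le6k/h$, this proves (9).

Let $\nu(\mu)=|\{o\in O:u(o)\ge\mu\}|$, and fix $\xi>0$. Apply (9) with $\lambda=\mu/(1+\xi)$ and $Y=\{o\in O\setminus Z:u(o)\ge\mu\}$. Each summand is at least $\xi\mu/(1+\xi)$, so
$$\nu(\mu)\le\frac k2\,|S_{\mu/(1+\xi)}|+\frac{6k(1+\xi)V}{h\xi\mu}.$$

Integrate from $\mu_0=\mathrm{OPT}/((k+1)r)$ to $f_{\max}$. The left side gives at least $\mathrm{OPT}-r\mu_0=k\,\mathrm{OPT}/(k+1)$. Put $U=\ln((k+1)\Delta)\ge\ln(f_{\max}/\mu_0)$. Using (6) on the right side, we obtain
$$\mathrm{OPT}\le\frac{k+1}{2}(1+\xi)\Big(1+\frac{12U}{h\xi}\Big)V.$$
The choice $\xi=\sqrt{12U/h}$ proves the theorem. □

The greedy algorithm has no such guarantee. Let one element of weight slightly above 1 conflict, in the $i$th matroid, with the $i$th of $k$ compatible elements of weight 1. The spread is close to 1, and the greedy ratio is close to $1/k$.

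As an application, suppose that $f$ is integer valued. Every weight $u(o)$ in a smallest optimal solution is then at least 1. Thus $r\le\mathrm{OPT}$, and the spread is at most $f_{\max}$.

**COROLLARY 1:** *Consider, under $k$ matroid constraints, unweighted maximum coverage with sets of size at most $\Delta$, or unweighted maximum cut in graphs of maximum degree at most $\Delta$. If $\ln\Delta=o(k)$ as $k\to\infty$, the GSEMO obtains a $((2-o(1))/k)$-approximation in expected time $\mathcal O(n^{k+4}\log n)$.*

Finally, we combine the bounds. For either function class, let $\alpha(k,\Delta)$ be the supremum of the ratios that the GSEMO reaches in expected polynomial time on all instances with $k$ matroids and spread at most $\Delta$. The polynomial may depend on $k$, $\Delta$, and the ratio.

**COROLLARY 2:** *Let $\Delta_k\ge2$. For monotone and for symmetric submodular functions,*
$$\lim_{k\to\infty}k\cdot\alpha(k,\Delta_k)=\begin{cases}2&\text{if }(\ln\Delta_k)/k\to0,\\ 1&\text{if }(\ln\Delta_k)/k\to\infty.\end{cases}$$

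**PROOF:** The first case follows from Theorem 3 and from Theorem 4 with $h=k$.

In the second case, Theorem 2 gives $\alpha(k,\Delta_k)\ge1/(k+1)$ for $k\ge2$. For the other direction, fix an integer $d\ge3$ and $0<\eta\le1/8$. By Lemma 1, Theorem 1 applies for $k\ge d$ with $g=\lfloor k/d\rfloor$ and $\kappa=d-2$. Here $b$ does not depend on $k$, and $L=\mathcal O(k)$. The spread is thus at most $b^L=e^{\mathcal O(k)}\le\Delta_k$ for large $k$. Hence
$$\limsup_{k\to\infty}k\cdot\alpha(k,\Delta_k)\le\frac{1+\eta}{1-3\eta}\cdot\frac{d}{d-2}.$$
Let $d\to\infty$ and $\eta\to0$. □

## 5 Discussion and Open Problems

The ratios $1/k$ and $1/(k+1)$ for $k\ge2$, and $1/3$ for symmetric functions under one matroid, cannot be improved by any analysis of the GSEMO. For large $k$, the population nevertheless gains a factor of two unless the spread is exponential in $k$. Several questions remain.

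- We have not determined the ratio when $\ln\Delta=ck$ for a constant $c>0$.
- Our traps use many loops and parallel elements, and the exponent $\delta$ in Theorem 2 depends on $k$ and $\varepsilon$. It is open whether the same ratios can be enforced for $2^{\Omega(n)}$ iterations.
- The guards rely on overlapping hyperedges. Theorem 2 therefore does not determine the ratio of the GSEMO for linear functions or for cuts in ordinary graphs.
- A different helper objective might give the ratio $(2-o(1))/k$ without any bound on the spread.
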